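# Reasoning About Causal Models With Restricted Interventions Can Depend on the Continuum Hypothesis

Claude

*Autonomous unpublished manuscript*

## Abstract

*Generalized structural-equations models (GSEMs)* permit infinitely many variables, infinite ranges, and an arbitrary set of allowed interventions. Halpern and Peters (2022) gave axioms for several classes of GSEMs, and left open how to axiomatize *strong coherence*. We show that this cannot be done for general sets of allowed interventions. For a suitable signature with countably many binary variables, validity in strongly coherent GSEMs with unique outcomes is $\Pi^2_1$-complete, and one formula is valid iff the continuum hypothesis fails. If multiple outcomes are permitted, strong coherence and ordinary coherence give the same valid formulas. We also show that, with finitely many variables, satisfiability in coherent acyclic GSEMs with unique outcomes captures existential second-order logic over the structure that defines the allowed interventions. Thus, for suitable signatures with infinite ranges, this class has no effective axiomatization either, and the main theorem of Halpern and Peters needs a further hypothesis.

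## 1 Introduction

An experimenter can rarely perform every conceivable intervention. Some variables can be set only together, and some combinations of values cannot be produced. For this reason, several causal formalisms come with a set of *allowed interventions* (Rubenstein et al. 2017; Beckers and Halpern 2019). Among them are the GSEMs of Peters and Halpern (2021), which list the outcomes of each allowed intervention directly, and so can describe systems with infinitely many variables.

Reasoning about interventions has generally turned out to be manageable. Building on work of Galles and Pearl (1998), Halpern (2000) axiomatized finite structural-equations models (SEMs). Ibeling and Icard (2019) axiomatized a class of acyclic SEMs with infinitely many variables, and showed that satisfiability is NP-complete. Undecidability is known for a much richer language, with probabilities and free variables (Ibeling, Icard, and Mossé 2024). Halpern and Peters (2022; HP from now on) state a soundness and completeness theorem for GSEMs with an *arbitrary* set of allowed interventions. Here we ask how far a theorem of that generality can go.

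The key property is *coherence*: an outcome remains an outcome if we also fix finitely many variables at the values that they already have. HP observe that the justification for coherence does not depend on the word "finitely". They call the unrestricted property *strong coherence*, and leave its axiomatization open.

The answer depends on whether outcomes must be unique. If multiple outcomes are permitted, then strong coherence adds no valid formulas (Theorem 4.1). If they are not, then validity can be $\Pi^1_1$-complete, even when all variables are binary and the language names every allowed intervention (Theorem 4.2).

Our main result concerns signatures that restrict only *which* variables can be set together, and not their values. For one such signature, again with binary variables, validity in models with unique outcomes is decidable under coherence and $\Pi^2_1$-complete under strong coherence (Theorem 5.1). This is a level of third-order arithmetic, the one that Abadi and Halpern (1994) found for first-order logics of probability. Our formulas have neither quantifiers nor probabilities. The validity of one of them is independent of ZFC.

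Infinite ranges lead to the same complexity under ordinary coherence. Consider coherent acyclic GSEMs with unique outcomes, the analogue of acyclic SEMs. With finitely many variables, satisfiability in this class captures existential second-order logic (Theorem 3.3). Linear conditions on integer-valued interventions can make validity $\Pi^1_1$-complete, and polynomial conditions on real-valued ones can make it $\Pi^2_1$-complete. Since HP's theorem covers this class, it cannot hold as stated. Example 3.1 locates the problem in one inference rule, and the lower bounds show that no effective replacement for that rule works for all signatures.

The signatures in our lower bounds are constructed for the purpose. They do not give lower bounds for finite GSEMs, or for signatures that allow all interventions.

## 2 GSEMs: a review

We follow HP, whose results we cite by their numbers in the arXiv version. We work in ZFC. A formula is evaluated in a single context (a setting of the exogenous variables), and the properties below are imposed one context at a time, so we suppress contexts.

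A *signature* $\mathcal S$ then consists of a set $\mathcal V$ of variables, a range for each variable, and a set $\mathcal I$ of allowed interventions. We assume that every range has at least two elements. An *intervention* $I$ is a partial assignment, viewed as a set of variable–value pairs. Its *target* $\operatorname{dom}(I)$ is the set of variables that it sets. Two interventions are *adjacent at $X$* if they have the same target and differ only at $X$.

A *GSEM* associates with each $I\in\mathcal I$ a set $\mathbf F(I)$ of total assignments $v\supseteq I$, the *outcomes* of $I$. We consider five properties.

- **coh** (coherence): if $I,J\in\mathcal I$, $v\in\mathbf F(I)$, $I\subseteq J\subseteq v$, and $J\setminus I$ is finite, then $v\in\mathbf F(J)$.
- **scoh** (strong coherence): the same, without requiring $J\setminus I$ to be finite.
- **acyc** (acyclicity): there is a total order on $\mathcal V$ such that, whenever $I,J\in\mathcal I$ are adjacent at $X$, the sets $\mathbf F(I)$ and $\mathbf F(J)$ have the same restrictions to the variables preceding $X$.
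- **${\ge}1$** and **${\le}1$**: each allowed intervention has at least, respectively at most, one outcome. We write ${=}1$ for both.

The third property is HP's condition Acyc1, applied whenever both sides are defined, as in their Example 4.6. Let $\mathcal G^{A}(\mathcal S)$ be the class of GSEMs over $\mathcal S$ with the properties in $A$. When 0 is in every range, the *zero extension* of $I$ gives value 0 to all variables outside its target. Taking it as the sole outcome of every intervention yields a GSEM with all five properties.

An *event* is a Boolean combination of equations $X=x$. A *formula* is a Boolean combination of expressions $[I]\psi$, where $I\in\mathcal I$ and $\psi$ is an event. The expression $[I]\psi$ holds if all outcomes of $I$ satisfy $\psi$, and $\langle I\rangle\psi$ means $\neg[I]\neg\psi$. To obtain a countable language, HP use only countably many *named* variables, values, and interventions. An allowed intervention that uses only named variables and values, and differs finitely from a named intervention, must itself be named. The languages in our lower bounds meet this requirement.

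We often use the following immediate consequence of the definitions. The idea comes from the shell game of Peters and Halpern (2021, Example 3.6), in which two interventions have different outcomes although each outcome satisfies both interventions.

**Lemma 2.1:** *In a GSEM with properties scoh and ${\le}1$, let $v\in\mathbf F(I)$ and $v'\in\mathbf F(I')$. If $I\cup I'\subseteq J\subseteq v\cap v'$ for some allowed $J$, then $v=v'$.*

Finally, an *existential second-order (ESO)* formula is a first-order formula preceded by existential quantifiers over relations. A set of natural numbers is $\Sigma^1_1$ if it is ESO-definable in $(\mathbb N,+,\times)$. It is $\Sigma^2_1$ if it is ESO-definable in the two-sorted structure $(\mathbb N,2^{\mathbb N},+,\times,\in)$ of second-order arithmetic. The complements of these sets are $\Pi^1_1$ and $\Pi^2_1$, and completeness refers to computable many-one reductions.

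A $\Pi^1_1$-complete set is not recursively enumerable, so it is not the set of theorems of any effective proof system. A $\Pi^2_1$-complete set is not even definable in second-order arithmetic. This also excludes arithmetically specified systems whose rules have countably many premises.

## 3 Reasoning with infinite ranges

HP's Theorem 6.2 asserts that, for every signature, a basic system together with the axioms D3, D6$^+$, and D10 is sound and complete for $\mathcal G^{coh,acyc,=1}$. These axioms express coherence, acyclicity, and unique outcomes, respectively. The basic system handles infinite ranges with the rule D2$^+$:

$$\text{from }\ \varphi\Rightarrow\bigwedge_{x\in S}[I](\psi\Rightarrow X\ne x)\ \text{ infer }\ \varphi\Rightarrow[I]\neg\psi .$$

Here $S$ is a finite set of named values of $X$. It must contain all those mentioned in the conclusion, and another if there is one. The rule treats unmentioned values as interchangeable, but the allowed interventions may distinguish them.

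**Example 3.1:** Let $Z$ be binary and let $X$ range over $\mathbb N$. Allow just the interventions $\emptyset$, $Z\gets0$, $Z\gets1$, $X\gets0$, and $X\gets1$, and name everything. Let $\varphi$ be

$$[\emptyset](Z=0)\wedge[X\gets0](Z=1)\wedge[Z\gets1](X=0)\wedge[Z\gets0](X\neq0).$$

Write outcomes as pairs $(Z,X)$. Give $\emptyset$ and $Z\gets0$ the outcome $(0,2)$, give $Z\gets1$ and $X\gets0$ the outcome $(1,0)$, and give $X\gets1$ the outcome $(1,1)$. This GSEM is coherent, is acyclic with $Z$ first, and satisfies $\varphi$.

Nevertheless, HP's system proves $\neg\varphi$. The instance of D6$^+$ for the two variables, the values $0,1$, and the empty intervention yields $\neg(\varphi\wedge[X\gets1](Z\ne1))$. With D10, we get $\varphi\Rightarrow[X\gets x](Z=1)$ for $x=0,1$. The instances $\langle\emptyset\rangle(X=x\wedge Z=0)\Rightarrow\langle X\gets x\rangle(Z=0)$ of D3 then give $\varphi\Rightarrow[\emptyset](X\ne x)$ for $x=0,1$. The only value of $X$ mentioned in $\varphi$ is 0. So D2$^+$, with $S=\{0,1\}$ and $\psi=\mathit{true}$, gives $\varphi\Rightarrow[\emptyset]\mathit{false}$. By D10, $\neg\varphi$ follows. ∎

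HP's soundness argument for D2$^+$ modifies a model without checking that acyclicity is preserved. One might hope that a better rule would solve the problem. To see that none does, we determine what satisfiability can express.

By a *structure* we mean a first-order structure with finitely many sorts and a finite vocabulary, in which each sort has distinct constants 0 and 1, and one sort is $\{0,1\}$. (We add this sort when necessary.) A signature is *definable in* a structure if it has finitely many variables, each range is a sort, and, for each target, the allowed tuples of values are defined by a quantifier-free formula.

We use the following version of Tseitin's (1968) translation into clauses. Think of $c$ as a clause, $p$ as a propositional letter, and $\beta$ as a truth assignment.

**Lemma 3.2:** *For each ESO formula $\Phi(e)$ there is a quantifier-free formula $\Theta(e,c,p,b)$, with $c$ and $p$ tuples and $b$ binary, such that, in every structure,*

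$$\Phi(e)\quad\text{iff}\quad\exists\beta\ \forall c\ \exists p\ \Theta(e,c,p,\beta(p)),\tag{1}$$

*where $\beta$ ranges over $\{0,1\}$-valued functions.*

Proofs of this lemma and the remaining results are in Appendix A. The next theorem is in the spirit of Fagin's (1974) characterization of NP.

**Theorem 3.3:** *A subset $K$ of a sort is ESO-definable in a structure $\mathfrak A$ iff there are a signature $\mathcal S$ definable in $\mathfrak A$ and a formula $\varphi_e$, mentioning only the values $0$, $1$, and a parameter $e$, such that*

$$K=\{e:\varphi_e\text{ is satisfiable in }\mathcal G^{coh,acyc,=1}(\mathcal S)\}.$$

The idea is that acyclicity makes one family of interventions store the function $\beta$. An intervention that sets only $c$ must have an outcome, and that outcome chooses $p$. Coherence then checks the choice against $\beta$.

**Corollary 3.4:** *There are signatures with finitely many variables for which validity in $\mathcal G^{coh,acyc,=1}$ behaves as follows.*

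*(a) It is $\Pi^1_1$-complete. The ranges are $\mathbb N$ and $\{0,1\}$, the allowed interventions are defined by Boolean combinations of linear equations, and everything is named.*

*(b) It is $\Pi^2_1$-complete. The ranges are $\mathbb R$ and $\{0,1\}$, the allowed interventions are defined by Boolean combinations of polynomial inequalities with integer coefficients, and the rational values are named.*

*(c) A particular formula is valid iff the continuum hypothesis (CH) fails. The ranges are $\mathbb R$, $\mathbb N$, and $\{0,1\}$, and the allowed interventions are defined using only equality and the constants $0$ and $1$.*

Part (a) parallels Halpern's (1991) theorem that Presburger arithmetic with unary predicates is $\Pi^1_1$-complete.

## 4 Axiomatizing strong coherence

We now turn to HP's question. Strong coherence can be combined with the properties acyc, ${\ge}1$, and ${\le}1$ in eight ways. In four of them, the language cannot tell it from coherence.

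**Theorem 4.1:** *For every signature $\mathcal S$ and every $A\subseteq\{acyc,{\ge}1\}$, the same formulas are valid in $\mathcal G^{scoh,A}(\mathcal S)$ and $\mathcal G^{coh,A}(\mathcal S)$.*

So, in these cases, any sound and complete system for coherence is also one for strong coherence. In the other four cases there is no effective axiomatization in general. Call a countable signature *computable* if, under some numbering, we can decide whether a given allowed intervention sets a given variable to a given value.

**Theorem 4.2:** *There is a computable signature $\mathcal S$ with binary variables and countably many allowed interventions, all named, with the following property. For every $A\subseteq\{acyc,{\ge}1,{\le}1\}$ that contains ${\le}1$, validity in $\mathcal G^{coh,A}(\mathcal S)$ is recursively enumerable, but validity in $\mathcal G^{scoh,A}(\mathcal S)$ is $\Pi^1_1$-complete.*

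The reason is that Lemma 2.1 forbids two distinct outcomes from both extending $J$. When $J$ is infinite, this constraint is an infinite disjunction.

## 5 Restricting only the targets

All the examples so far allow some values of a variable but not others. This might suggest that the difficulty disappears once values are treated symmetrically. Say that a signature is *target-determined* if there is a family $\mathcal D$ of sets of variables such that $I$ is allowed iff $\operatorname{dom}(I)\in\mathcal D$. If $\mathcal D$ contains an infinite set, then uncountably many interventions are allowed. Strong coherence lets a formula constrain them without naming them.

**Theorem 5.1:** *There is a target-determined signature $\mathcal S$, with countably many binary variables and an arithmetically definable family $\mathcal D$, with the following properties. Name all variables and values, and the finite allowed interventions. Then, for both $A=\{{=}1\}$ and $A=\{acyc,{=}1\}$:*

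*(a) validity in $\mathcal G^{coh,A}(\mathcal S)$ is decidable;*

*(b) validity in $\mathcal G^{scoh,A}(\mathcal S)$ is $\Pi^2_1$-complete;*

*(c) a particular formula is valid in $\mathcal G^{scoh,A}(\mathcal S)$ iff CH fails.*

By the theorems of Gödel and Cohen, if ZFC is consistent, then it neither proves nor refutes that this formula is valid.

We briefly describe the proof, which encodes (1) with $c$ and $p$ ranging over $2^{\mathbb N}$. An element of $2^{\mathbb N}$ is represented by the *target* of an intervention. The formula mentions eight single-variable interventions, and Lemma 2.1 determines their outcomes up to finitely many variables and a renaming of values. An intervention representing $p$ is forced to have one of two of these outcomes, and so stores a bit $\beta(p)$. An intervention representing $c$ is forced to have a different outcome, with infinitely many zeros in a designated set of variables. These zeros accumulate at some $p$, and a last application of Lemma 2.1 shows that $\Theta(c,p,\beta(p))$ holds.

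For the converse, we must choose outcomes for all allowed interventions, whatever values they set. We do this in such a way that, with one exception, changing the value of one variable affects no other variable. This makes the model acyclic.

## A Proofs

### A.1 Proof of Lemma 3.2

Let $\Phi(e)$ be $\exists R_1\dots R_m\,\psi$. We may assume that $\psi$ uses only $\neg$, $\vee$, and $\exists$, that its variables other than $e$ are $x_1,\dots,x_k$, and that each $R_j$ is applied only to variables among these.

Introduce a propositional letter for each statement that a particular tuple belongs to some $R_j$. Also introduce a letter $[\theta,a]$ for each subformula $\theta$ of $\psi$ and each tuple $a$ of values for $x_1,\dots,x_k$. Take clauses expressing the following, for all $a$:

- If $\theta$ is an atomic formula in the vocabulary of the structure, then $[\theta,a]$ has the truth value of $\theta(e,a)$.
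- If $\theta$ is an atomic formula involving $R_j$, then $[\theta,a]$ is equivalent to the corresponding letter for $R_j$.
- The letters for negations and disjunctions obey the truth tables.
- If $\theta$ is $\exists x_i\,\eta$, then $\neg[\theta,a]\vee\bigvee_{a'}[\eta,a']$ holds, and so does each $[\theta,a]\vee\neg[\eta,a']$. Here $a'$ ranges over the tuples that agree with $a$ outside coordinate $i$.
- $[\psi,a]$ is true.

By induction on subformulas, these possibly infinite clauses are jointly satisfiable iff $\Phi(e)$ holds.

The letters and clauses fall into finitely many schemes, each indexed by a tuple. Code letters by tuples $p$ and clauses by tuples $c$, using binary coordinates to identify the scheme and padding with zeros. Let $\Theta(e,c,p,b)$ say that either $c$ codes no clause, or the literal "$p$ has value $b$" occurs in $c$. For each scheme above, this condition is quantifier-free. ∎

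### A.2 Proof of Theorem 3.3

Suppose first that $\mathcal S$ and $\varphi_e$ are given. A GSEM over $\mathcal S$ is described by finitely many relations, one for each target. Coherence, uniqueness of outcomes, and the truth of $\varphi_e$ are first-order conditions on these relations. So is acyclicity, since there are only finitely many orders. Hence $K$ is ESO-definable.

Conversely, let $\Phi$ define $K$, and take $\Theta$ from Lemma 3.2. By padding, assume that $c$ has at least two coordinates. The variables are $E$, of the sort of $e$; binary variables $Z,B,W$; a tuple $P$, of the sorts of $p$; and two tuples $C,C'$, of the sorts of $c$. We write 0 and 1 also for constant tuples.

Every allowed intervention sets $E$ to some value $e$. The rest of it has one of the following forms, with all values arbitrary unless restricted. The last column is used later.

| Kind | Intervention | Outcome $(Z,P,B,C,C',W)$ |
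|---|---|---|
| order | $Z\gets z$ | $(z,z,z,z,z,z)$ |
| order | $(Z,B)\gets(0,b)$ | $(0,0,b,b,b,b)$ |
| lookup | $(P,C,C',W)\gets(p,c,c',w)$ | $(0,p,\beta(p),c,c',w)$ |
| error | $(P,B,C,C')\gets(p,b,c,c')$, where $c\ne c'$ or $\neg\Theta(e,c,p,b)$ | $(1,p,b,c,c',0)$ |
| query | $(C,C')\gets(c,c)$ | $(0,p_c,\beta(p_c),c,c,0)$ |

The formula $\varphi_e$ concerns only interventions with $E\gets e$. It says that the four order interventions have the listed outcomes, that the lookup $(0,0,0,0)$ gives $Z=0$, and that the error $(0,0,0,1)$ gives $Z=1$.

*Suppose that $\varphi_e$ holds in a model in $\mathcal G^{coh,acyc,=1}(\mathcal S)$.* Consider the interventions with $E\gets e$. The order interventions show that $Z$ precedes $P,B,C,C',W$, and that $B$ precedes $C,C',W$.

Any two lookups are joined by a sequence of adjacent lookups, so all lookups give $Z=0$. If they have the same $p$, then the sequence need change only $C,C',W$. Hence the value of $B$ under a lookup is a function $\beta(p)$.

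Similarly, all errors give $Z=1$. Indeed, an error with $c=c'$ is adjacent to one with $c\ne c'$. If $c$ and $c'$ differ at coordinate $i$, we can change another coordinate $j$ so that $(c_j,c'_j)=(0,1)$, and then change the remaining variables one at a time to reach $(0,0,0,1)$. Each intervention along the way has $c\ne c'$, so is allowed.

Now fix $c$, let $v$ be the outcome of the query for $c$, and put $p=v[P]$. By coherence, $v$ is the outcome of the lookup $(p,c,c,v[W])$. Thus $v[Z]=0$ and $v[B]=\beta(p)$. If $\Theta(e,c,p,\beta(p))$ were false, then $v$ would also be the outcome of the error $(p,\beta(p),c,c)$, giving $v[Z]=1$. So the right side of (1) holds.

*Suppose that $\Phi(e)$ holds.* Take $\beta$ as in (1), and choose a witness $p_c$ for each $c$. Use the last column of the table for interventions with $E\gets e$, and zero extensions for the others. This model satisfies $\varphi_e$.

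For coherence, it suffices to check the proper inclusions among interventions with $E\gets e$. The outcome of $Z\gets0$ satisfies $(Z,B)\gets(0,b)$ only for $b=0$, and then the outcomes agree. The outcome of a query satisfies exactly one lookup, which has the same outcome, and it satisfies no allowed error. There are no other proper inclusions.

For acyclicity, use the order $E,Z,P,B,C,C',W$. Adjacency at $E$ imposes no condition, and no two queries with the same value of $E$ are adjacent. In the other four rows, and for zero extensions, changing a variable leaves all earlier variables unchanged. ∎

### A.3 Proof of Corollary 3.4

(a) Use the structure $(\mathbb N,+)$. An ESO formula can guess the graph of multiplication and check its recursion equations, so every $\Sigma^1_1$ set is ESO-definable. Apply Theorem 3.3 to a $\Sigma^1_1$-complete set. Then $e\mapsto\neg\varphi_e$ reduces its complement to validity. For the upper bound, a model is coded by a set of integers, and the conditions on it are arithmetical, uniformly in the formula.

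(b) Use $(\mathbb R,+,\times,<)$. An ESO formula can guess $\mathbb Z$, as the only set that contains 0, is closed under adding and subtracting 1, and is disjoint from $(0,1)$. Given $\mathbb Z$, the $n$th ternary digit of a real is definable, so reals can code arbitrary subsets of $\mathbb N$. Hence every $\Sigma^2_1$ set is ESO-definable, and hardness follows as in (a). For the upper bound, a model is coded by a set of reals, and the conditions on it quantify only over reals and integers.

(c) Use sorts $\mathbb R$ and $\mathbb N$, with only equality and the constants. Consider the ESO sentence

$$\exists R\ \Big(\forall x,y\ \exists n\ \big(R(x,y,n)\vee R(y,x,n)\big)\ \wedge\ \forall x,y,y',n\ \big(R(x,y,n)\wedge R(x,y',n)\Rightarrow y=y'\big)\Big).\tag{2}$$

It says that there are countable sets $f(x)\subseteq\mathbb R$ such that $y\in f(x)$ or $x\in f(y)$ for all $x,y$. This is equivalent to CH, by an argument of Sierpiński (1934; see also Freiling 1986). Under CH, order $\mathbb R$ in type $\omega_1$, and let $f(x)$ consist of $x$ and its predecessors. If CH fails, take a set $X$ of $\aleph_1$ reals and some $y\notin\bigcup_{x\in X}f(x)$. Then $X\subseteq f(y)$, which is impossible. Apply Theorem 3.3 to (2), with a dummy parameter, and take the formula $\neg\varphi_0$. ∎

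### A.4 Proof of Theorem 4.1

Let $\varphi$ hold in a coherent GSEM $\mathbf F$ with the properties in $A$. It suffices to construct a strongly coherent one.

Write $I\sim J$ if the symmetric difference $I\triangle J$ is finite, and say that $v$ *almost extends* $I$ if $I\setminus v$ is finite. We use the following fact.

$(*)$ Given finitely many infinite partial assignments, some total assignment almost extends none of them.

To see this, choose pairwise disjoint infinite subsets of their targets, and contradict each partial assignment on its subset.

Let $I_1,\dots,I_n$ represent the distinct $\sim$-classes of interventions in $\varphi$. Let $Z$ be a finite set that contains the variables in the events of $\varphi$, and the variables in $I\triangle I_i$ for each $I\sim I_i$ occurring in $\varphi$. Put $D_i=\operatorname{dom}(I_i)\cup Z$. Call $J$ *$i$-local* if $J\sim I_i$ and $\operatorname{dom}(J)\subseteq D_i$, and *nonlocal* if this holds for no $i$. Obtain $g$ by applying $(*)$ to those restrictions $I_j[\mathcal V\setminus D_i]$ that are infinite. Define $\mathbf F'$ as follows.

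- If $J$ is $i$-local, then $\mathbf F'(J)=\{v[D_i]\cup g[\mathcal V\setminus D_i]:v\in\mathbf F(J)\}$.
- If $J$ is nonlocal, then $\mathbf F'(J)$ consists of all $v\supseteq J$ that almost extend no $I_j$ with $\operatorname{dom}(J)\subseteq D_j$.

Every intervention in $\varphi$ is $i$-local for some $i$, and $Z\subseteq D_i$. So $\mathbf F'$ satisfies $\varphi$.

*The property ${\ge}1$ is preserved.* This is clear for $i$-local $J$. Let $J$ be nonlocal, with $\operatorname{dom}(J)\subseteq D_j$. Then $I_j\setminus J$ is infinite, since otherwise $J\sim I_j$. So either $J$ contradicts $I_j$ infinitely often, or $I_j[\mathcal V\setminus\operatorname{dom}(J)]$ is infinite. Apply $(*)$ to the restrictions of the latter kind, and use the result to extend $J$. This gives a member of $\mathbf F'(J)$.

*Acyclicity is preserved, with the same order.* Interventions adjacent at $X$ are both $i$-local or both nonlocal. In the first case, we apply the same coordinatewise map to both sets of outcomes. In the second, changing the value of $X$ is a bijection between the two sets.

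*$\mathbf F'$ is strongly coherent.* Let $v\in\mathbf F'(J)$ and $J\subseteq J'\subseteq v$, with $J'$ allowed. If $J$ is $i$-local and $\operatorname{dom}(J')\subseteq D_i$, then $J'\setminus J$ is finite and $J'$ is $i$-local. Coherence of $\mathbf F$ then gives $v\in\mathbf F'(J')$.

In the remaining cases, we show that $v$ almost extends no $I_j$ with $\operatorname{dom}(J')\subseteq D_j$. This implies both that $J'$ is nonlocal and that $v\in\mathbf F'(J')$. For nonlocal $J$, it follows from the definition of $\mathbf F'(J)$.

So let $J$ be $i$-local, with $\operatorname{dom}(J')\not\subseteq D_i$. Suppose that $v$ almost extends $I_j$, where $\operatorname{dom}(J')\subseteq D_j$. Then $j\ne i$. By the choice of $g$, the set $\operatorname{dom}(I_j)\setminus D_i$ is finite. Since $\operatorname{dom}(J)\subseteq D_j$, so is $\operatorname{dom}(I_i)\setminus D_j$. Thus the targets of $I_i$ and $I_j$ differ finitely, and $v$ almost extends both. Hence $I_i\sim I_j$, a contradiction. ∎

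### A.5 Proof of Theorem 4.2

By Kleene's normal form for $\Pi^1_1$ sets (see Rogers 1967, Chapter 16), there is a uniformly computable sequence of nonempty trees $T_e\subseteq\mathbb N^{<\omega}$ such that $\{e:T_e\text{ has no infinite branch}\}$ is $\Pi^1_1$-complete.

The signature has a separate component for each $e$, and each allowed intervention lies within one component. Component $e$ has variables $S_1,\dots,S_4$, $Z_1,Z_2$, and $X_s$ for $s\in\mathbb N^{<\omega}$. Consider the clauses

$$X_{\langle\rangle},\qquad\neg X_s\ \ (s\notin T_e),\qquad\neg X_s\vee\bigvee_{n}X_{sn}\ \ (s\in\mathbb N^{<\omega}).$$

They are jointly satisfiable iff $T_e$ has an infinite branch. Let $I_{ij}$ set $S_i$ and $S_j$ to 0. We allow:

- $S_i\gets0$, for $i=1,\dots,4$;
- $I_{13}$ or $I_{24}$, together with $X_s\gets1$ for a single $s$;
- $I_{23}$ or $I_{14}$, together with $X_s\gets0$ for a single $s$;
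- $I_{12}$, together with the assignment to the variables of one clause that falsifies it.

Let $z_1,\dots,z_4$ enumerate $\{0,1\}^2$, and put

$$\varphi_e=\bigwedge_{i=1}^4\langle S_i\gets0\rangle\big(S_1=\dots=S_4=0\wedge(Z_1,Z_2)=z_i\big).$$

Suppose that $\varphi_e$ holds in a model with scoh and ${\le}1$, with witnesses $v_1,\dots,v_4$. These are distinct, so by Lemma 2.1 no allowed extension of $I_{ij}$ is contained in both $v_i$ and $v_j$. If $v_1[X_s]=1$, then $v_3[X_s]=0$, and so $v_2[X_s]=1$. If $v_2[X_s]=1$, then $v_4[X_s]=0$, and so $v_1[X_s]=1$. Thus $v_1$ and $v_2$ agree on every $X_s$. By the last kind of intervention, their common values falsify no clause.

Conversely, take an assignment that satisfies the clauses. Let $v_1,v_2$ agree with it, and let $v_3,v_4$ agree with its complement. Set the $S$- and $Z$-variables as $\varphi_e$ requires, and set other components to 0. For each allowed $J$, there is at most one $i$ with $(S_i\gets0)\subseteq J\subseteq v_i$. Give $J$ the outcome $v_i$ if there is one, and its zero extension otherwise.

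This model satisfies $\varphi_e$ and has unique outcomes. Strong coherence holds by construction when the smaller intervention is $S_i\gets0$. Every other proper inclusion is between two interventions of the last kind, or lies in another component, and then both outcomes are zero extensions. No two distinct allowed interventions have the same target, so every model over this signature is acyclic. This proves hardness for all four choices of $A$. The upper bound follows as in Corollary 3.4(a).

Finally, describe a model with ${\le}1$ by propositional letters for "$I$ has an outcome" and "$X=1$ in the outcome of $I$". For this signature, it is decidable whether $I\subseteq J$ with $J\setminus I$ finite. So membership in $\mathcal G^{coh,A}$ is expressed by a recursively enumerable set of finite propositional formulas. By compactness, validity in this class is recursively enumerable. ∎

### A.6 Proof of Theorem 5.1

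Fix an arithmetical relation $\Theta(c,p,b)$, where $c,p\in2^{\mathbb N}$ and $b\in\{0,1\}$. We first construct a target-determined signature and a formula $\varphi$ that is satisfiable in $\mathcal G^{scoh,A}$ iff

$$\exists\beta\ \forall c\ \exists p\ \Theta(c,p,\beta(p)).\tag{3}$$

**The variables and the formula.** There are six *control variables*: $T$, $T'$, and $R_{ti}$ for $t,i\in\{0,1\}$. There are also eight *blocks*: $C,C',L,L',P,Q,Y_0,Y_1$. Each block has one variable for each finite binary string. The variable for the empty string is its *root*.

A subset of a block *converges to* $p\in2^{\mathbb N}$ if it is infinite and each prefix of $p$ is extended by all but finitely many of its strings. The limit is unique, and is shared by all infinite subsets. Every infinite subset of a block has a convergent subset. Indeed, choose $p$ so that each of its prefixes has infinitely many extensions in the set, and pick distinct extensions of the successive prefixes.

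The following table associates a total assignment, its *row*, with each of eight interventions. Each row is constant on each block, and gives every variable $R_{ti}$ the value 0.

| Intervention | Row | $T$ | $T'$ | $C,C',Q$ | $L,L',P$ | $Y_0$ | $Y_1$ |
|---|---|---|---|---|---|---|---|
| $T\gets0$ | $a_0$ | 0 | 0 | 0 | 0 | 0 | 1 |
| $T\gets1$ | $a_1$ | 1 | 0 | 0 | 0 | 1 | 0 |
| $T'\gets t$ | $a'_t$ | 0 | $t$ | 0 | 1 | 1 | 1 |
| $R_{ti}\gets0$ | $r_{ti}$ | $t$ | $t$ | $i$ | $i$ | $i$ | $i$ |

The formula $\varphi$ says that the outcome of each of these interventions agrees with its row on the control variables and the roots.

**The allowed targets.** A *letter target for $p$* is the union of a subset of $L$ that converges to $p$ and an infinite subset of $L'$. A *clause target for $c$* is defined in the same way, using $C$ and $C'$. The *basic* targets are the letter targets, the clause targets, and the singletons of control variables.

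We allow the basic targets and the following *compound* targets. Here $\Lambda$ is any letter target, for $p$ say, and $\Gamma$ is any clause target, for $c$ say.

- **T1.** $\Lambda\cup\{T\}$.
- **T2.** $\{R_{ti}\}\cup\{S\}\cup E$, where $S$ is $T$, $T'$, or some $R_{t',1-i}$, and $E$ is an infinite subset of a block on which $a_t$, $a'_t$, or $r_{t',1-i}$, respectively, has value $1-i$.
- **T3.** $\Gamma\cup\{T\}\cup E$, where $E$ is an infinite subset of $Q$.
- **T4.** $\Gamma\cup\{T'\}\cup E$, where $E$ is an infinite subset of one of $Q,L,L',Y_0,Y_1$, or a cofinite subset of $P$.
- **T5.** $\Gamma\cup\Lambda\cup E$, where $E$ is the union of a subset of $P$ that converges to $p$ and an infinite subset of $Y_b$, provided that $\Theta(c,p,b)$ is false.

**Lemma A.1:** *If $\varphi$ is satisfiable in $\mathcal G^{scoh,=1}$, then (3) holds.*

**Proof:** Let $\hat a_t,\hat a'_t,\hat r_{ti}$ be the actual outcomes of the eight interventions. By $\varphi$, they are distinct.

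*Step 1: these outcomes almost equal their rows.* Interchanging the values 0 and 1 at any set of non-root block variables preserves the signature, the class of models, and $\varphi$. So we may assume that $\hat r_{00}$ is 0 on every block.

Let $w$ be one of $a_t$, $a'_t$, and $r_{t',1-i}$. Each of $\hat w$ and $\hat r_{ti}$ satisfies the intervention that produces the other. By T2 and Lemma 2.1, they agree at only finitely many variables of any block where $w$ is $1-i$. Applying this first to $\hat r_{01}$ and $\hat r_{11}$, then to $\hat r_{10}$, and then to the other four outcomes, we find that all eight agree with their rows outside a finite set $H$ of block variables. From now on, all subsets of blocks are chosen disjoint from $H$.

*Step 2: defining $\beta$.* Let $\Lambda$ be a letter target for $p$, let $v$ be the outcome of $\Lambda\gets0$, and let $t=v[T]$. The intervention that sets $\Lambda$ to 0 and $T$ to $t$ is allowed by T1, and is contained in both $v$ and $\hat a_t$. By Lemma 2.1, $v=\hat a_t$.

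The union of two letter targets for $p$ is again one, and both $\hat a_0$ and $\hat a_1$ vanish on it. So, by Lemma 2.1 again, $t$ depends only on $p$. Call it $\beta(p)$.

*Step 3: the outcome for a clause.* Fix $c$, choose a clause target $\Gamma$ for $c$, and let $u$ be the outcome of $\Gamma\gets0$. Put $t=u[T]$ and $t'=u[T']$. If $u$ vanished on $Q\setminus H$, then Lemma 2.1 would give $u=\hat a_t$ by T3, and $u=\hat a'_{t'}$ by T4. This is impossible. In particular, $u$ is none of $\hat a_0,\hat a_1,\hat a'_0,\hat a'_1$.

Outside $H$, the outcome $\hat a'_{t'}$ is 1 on $L,L',P,Y_0,Y_1$. Since $u\ne\hat a'_{t'}$, T4 and Lemma 2.1 show that $u$ has only finitely many ones in each of $L,L',Y_0,Y_1$, and infinitely many zeros in $P$.

*Step 4: finding a witness.* Choose a set $E_1$ of zeros of $u$ in $P$ that converges, to $p$ say. Let $b=\beta(p)$. By Step 3, we can choose a letter target $\Lambda$ for $p$ and an infinite set $E_2\subseteq Y_b$ on which $u$ vanishes. Now $u$ is the outcome of $\Gamma\gets0$, $\hat a_b$ is the outcome of $\Lambda\gets0$, and both vanish on $\Gamma\cup\Lambda\cup E_1\cup E_2$. Since $u\ne\hat a_b$, Lemma 2.1 shows that this target is not allowed. By T5, $\Theta(c,p,b)$ holds. ∎

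**Lemma A.2:** *If (3) holds, then $\varphi$ is satisfiable in $\mathcal G^{scoh,acyc,=1}$.*

**Proof:** Take $\beta$ as in (3), and choose a witness $p_c$ for each $c$. Let $u_c$ be 1 on $Q$ and on the strings of $P$ that are not prefixes of $p_c$, and 0 everywhere else.

We associate with each allowed $J$ a total assignment $\delta(J)$, its *default*. The outcome of $J$ agrees with $J$ on its target and with $\delta(J)$ elsewhere. For basic targets, the defaults are as follows.

| Target | $\{T\}$ | $\{T'\}$ | $\{R_{ti}\}$ | letter target for $p$ | clause target for $c$ |
|---|---|---|---|---|---|
| $\delta(J)$ | $a_{J[T]}$ | $a'_0$ | $r_{ti}$ | $a_{\beta(p)}$ | $u_c$ |

This already makes $\varphi$ true. For T1, let $\delta(J)=a_{J[T]}$.

A target of type T2–T5 has the form $D\cup D'\cup E$, in the order displayed in its definition, with $D$ and $D'$ basic. (If it contains two $R$-variables, let $D$ contain the one with $i=0$.) Put $d=\delta(J[D])$ and $d'=\delta(J[D'])$. Say that $J$ *passes* if

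1. $J$ agrees with $d$ at $T$, or does not set $T$; and
2. $J$ agrees with $d$ at all but finitely many variables of $E$.

Let $\delta(J)=d$ if $J$ passes, and $\delta(J)=d'$ otherwise. The construction depends on the following claim.

$(\dagger)$ If condition 1 holds, then $d$ and $d'$ differ at infinitely many variables of $E$.

For T2, $d$ is $i$ on $E$ and $d'$ is $1-i$ on $E$. When $S=T$, this uses condition 1, which gives $d'=a_t$. For T3 and T4, the two defaults differ throughout $E$, unless $E$ is a cofinite subset of $P$. In that case they differ at the infinitely many prefixes of $p_c$ in $E$.

For T5, we have $d=u_c$ and $d'=a_{\beta(p)}$. If $p\ne p_c$, then $d$ is 1 at almost every variable of $E\cap P$, while $d'$ is 0 there. If $p=p_c$, then $b\ne\beta(p)$, because $\Theta(c,p,b)$ is false. In that case, $d$ is 0 and $d'$ is 1 on $Y_b$. This proves $(\dagger)$.

*Acyclicity.* Changing the value that $J$ gives to a single variable other than $T$ does not change $\delta(J)$. So the outcome changes only at that variable, and any order with $T$ first witnesses acyclicity.

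*Strong coherence.* Suppose that $J\subseteq J'$ are allowed, and that $J'$ agrees with $\delta(J)$ outside $\operatorname{dom}(J)$. It suffices to show that $\delta(J')=\delta(J)$.

The *shape* of a target is the set of control variables and blocks that it meets. Inspection of T1–T5 shows that one allowed shape is properly contained in another only when the larger is compound and the smaller is the shape of one of its two displayed basic parts. (This is why letter and clause targets each use two blocks.) So there are two cases.

Suppose that the targets of $J$ and $J'$ have the same shape. Their convergent parts have the same limits, and the two interventions agree at $T$ if they set it. This settles basic targets and T1. For T2–T5, it shows that $J$ and $J'$ have the same $d$ and $d'$. If $J$ passes, then $J'$ agrees with $d$ on the added variables, so $J'$ passes. If $J$ fails, then so does its extension $J'$.

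Now suppose that the target of $J$ is basic and that of $J'$ is compound. For T1, either $J$ sets $T$, or $J'[T]=a_{\beta(p)}[T]=\beta(p)$. Either way, the defaults agree. For T2–T5, the target of $J$ is a subset of $D$ or $D'$ with the same shape. If it is a subset of $D$, then $\delta(J)=d$, so $J'$ agrees with $d$ on $D'\cup E$ and passes. If it is a subset of $D'$, then $\delta(J)=d'$, so $J'$ agrees with $d'$ on $E$. By $(\dagger)$, $J'$ does not pass, and $\delta(J')=d'$. ∎

**Completing the proof.** Apply Lemma 3.2, in second-order arithmetic, to the definition of a $\Sigma^2_1$-complete set. Code the tuples $c$ and $p$ arithmetically by elements of $2^{\mathbb N}$. Declare $\Theta$ true if $c$ is not a code, and false if $c$ is a code but $p$ is not. This gives uniformly arithmetical relations $\Theta_e$ such that (3) holds for $\Theta_e$ iff $e$ belongs to the complete set. In the same way, sentence (2), with $2^{\mathbb N}$ in place of $\mathbb R$, gives a relation $\Theta_{\rm CH}$ for which (3) is equivalent to CH.

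Let $\mathcal S$ be the disjoint union of the signatures constructed for these relations, with each allowed target lying within one component. Convergence is an arithmetical property, and the limit of a convergent set is arithmetically definable from it. So the family of allowed targets is arithmetical.

Both lemmas apply to the formula of each component. The proof of Lemma A.1 is unchanged. In Lemma A.2, extend the defaults by 0 on the other components, and use zero extensions for the interventions there. This proves (c) and the lower bound in (b). For the upper bound, a model with unique outcomes is a function from reals to reals. Its required properties, and the truth of a given formula, are expressed by quantifying over reals and integers. So satisfiability is $\Sigma^2_1$.

For (a), note that the named interventions are those that set a single control variable. None of them has a proper allowed subset or a proper finite allowed extension. Suppose that $\psi$ holds in a model in $\mathcal G^{coh,A}(\mathcal S)$, and let $Z$ be the finite set of variables in $\psi$. For each named intervention on a variable in $Z$, keep its outcome on $Z$ and replace the other values by 0. Give every other intervention its zero extension. The resulting model is coherent and satisfies $\psi$, and it is acyclic if the original model was. There are only finitely many models of this form, and each can be tested for acyclicity by trying the orders of $Z$. Hence satisfiability is decidable. ∎
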